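\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Wo}{\mathring{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\dist}{dist}

\title{The number of Lagrange multipliers in the polynomial Ritz method on almost every domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ritz-Lagrange method uses $N$ trial functions that violate an essential boundary condition, and restores the condition with $s$ Lagrange multipliers. We determine how large $s$ may be when the trial functions are polynomials and the boundary weights are complete, evenly distributed and obey the usual inverse inequality. Our results hold on almost every domain of class $C^k$, $3\le k<\infty$, in the sense of prevalence. For the Dirichlet problem for the Poisson equation in $\R^d$, $d\ge2$, with an almost everywhere non-zero load, the method converges as $N,s\to\infty$ if and only if $s/N\to0$. This goes far beyond the range $s=O(N^{1-1/d})$ where the inf-sup condition can hold. For a simply supported plate the same rule leads to a wrong answer: if $s/N\to0$ and $s/\sqrt N\to\infty$, the trial solutions converge to the deflection of the clamped plate. The proofs rest on a Remez inequality for almost every hypersurface, and on an exponentially small lower bound for the inf-sup constant.
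\end{abstract}

\section{Introduction}\label{s1}

Polynomials are convenient trial functions on a domain of any shape, but they rarely satisfy the essential boundary conditions. An old remedy is to impose these conditions with Lagrange multipliers \cite{BH}. In two and more dimensions one then has two numbers to choose, the number $N$ of trial functions and the number $s$ of boundary weight functions against which the conditions are tested. Jovanovic and Koshkin \cite{JK} proved convergence of this Ritz-Lagrange method when first $N\to\infty$ and then $s\to\infty$. They pointed out that convergence of the double sequence does not follow, and recommended the rule $N\gg s$.

Is this rule correct? The standard theory of multipliers suggests that it is much too generous. That theory is built on the inf-sup condition of Babu\v ska and Brezzi \cite{Bab,Bre}, see \cite{Pit,DK} for refinements, and it requires the weights to oscillate no faster than the trial functions. For polynomials of degree $n$ in $\R^d$ we have $N\asymp n^d$, and the requirement is $s\lesssim n^{d-1}\asymp N^{1-1/d}$. Beyond that one expects locking, and either reduces $s$ or changes the equations by adding stabilizing terms \cite{Bur}. A recent numerical illustration of the sensitivity to $s$ is in \cite{ZLZ}. We know of no convergence theorem for the unmodified method past the inf-sup range, except on special domains where enough trial functions satisfy the boundary condition exactly.

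We prove that for second order problems the rule is nevertheless right, in its literal form, on almost every domain. The trial functions are polynomials, the boundary condition is $u=0$, and the weights are subject to three regularity conditions that admit piecewise polynomials on uniform partitions and trigonometric polynomials. Then on almost every $C^k$ domain, $3\le k<\infty$, the condition $s/N\to0$ is sufficient for convergence as $N,s\to\infty$. It is also necessary if the load is non-zero almost everywhere. In the plane, polynomials of degree $n$ can thus carry $o(n^2)$ multipliers rather than $O(n)$, although the inf-sup constant decays faster than any power of $n$ once $s/n\to\infty$.

For fourth order problems, under the same assumptions, the extra multipliers impose a second boundary condition. Throughout the range $\sqrt N\ll s\ll N$ the trial solutions for a simply supported plate converge to the solution for the clamped one. This recalls the Babu\v ska paradox \cite{BP,BT}, and a computation in \cite{JK} where a plate became clamped because the trial functions were incomplete. In our case the domain is not approximated and the trial functions are complete.

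The restriction to almost every domain is necessary, as we show in Section \ref{s2} by two elementary examples. In Section \ref{s3} we give the definitions and state the main result, Theorem \ref{Main}. Its three ingredients are presented next. Section \ref{s4} shows that polynomials on a typical boundary behave much as they do on a solid cube, Section \ref{s5} uses this to solve the boundary equations, and Section \ref{s6} deals with locking and with plates. The Conclusions list the findings and their limitations. Proofs of all lemmas and theorems are in the Appendix.

\section{Two-dimensional examples}\label{s2}

Let $\PP_n$ be the space of real polynomials of degree at most $n$ on $\R^d$, and let $N=\dim\PP_n$. Let $B$ be the bilinear form of a boundary value problem on $\Omega$, let $\Gamma$ be the operator of taking boundary values, and let $\Psi_s$ be an $s$-dimensional space of boundary weights. The Ritz-Lagrange system for the trial solution $u\in\PP_n$ and the multiplier $\lambda\in\Psi_s$ is
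\begin{equation}\label{RL}
\begin{cases}
B(u,v)+\langle\lambda,\Gamma v\rangle=\int_\Omega fv\,dx&\text{for all }v\in\PP_n,\\
\langle\psi,\Gamma u\rangle=0&\text{for all }\psi\in\Psi_s.
\end{cases}
\end{equation}
The second line contains the {\sf boundary equations}. Their solutions form the space
\[
K_{n,s}:=\{p\in\PP_n\mid\langle\psi,\Gamma p\rangle=0\text{ for all }\psi\in\Psi_s\},
\]
and a trial solution is the same as a Galerkin solution in $K_{n,s}$.

In both examples we solve $-\nabla^2u=1$ with $u=0$ on $\partial\Omega$. As in \cite{JK}, the weights are the discontinuous piecewise linear functions on a partition of the boundary into $s/2$ equal arcs.

\medskip
\textbf{Problem 1.} Let $\Omega$ be the unit disk. For every $s$ the space $K_{n,s}$ contains $(1-|x|^2)\PP_{n-2}$, and the union of the latter spaces is dense in the energy space $\Wo^1_2(\Omega)$. By Lemma \ref{Galerkin} below the trial solutions converge whenever $n,s\to\infty$. No relation between $N$ and $s$ is needed, the surplus boundary equations are merely redundant.

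\medskip
\textbf{Problem 2.} Let $\Omega$ be a smooth convex domain that strictly contains the unit disk and shares a boundary arc with it, for instance a smoothed stadium. A polynomial from $K_{n,s}$ has mean zero on every arc of the partition, and hence a zero inside each of them. A fixed fraction of these arcs lies on the unit circle, where the polynomial reduces to a trigonometric one of degree at most $n$. So for $s\ge Cn$ it vanishes on the whole circle, including the part inside $\Omega$. The exact solution is positive there. Therefore, the method fails as soon as $s$ exceeds a constant multiple of $\sqrt N$.

\medskip
The rule $N\gg s$ is unnecessary in the first example and insufficient in the second. In both the outcome is decided by an algebraic curve that happens to run along the boundary. We will now see what happens when the boundary has no such special relation to polynomials.

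\section{Convergence on almost every domain}\label{s3}

\textbf{Domains.} Fix integers $d\ge2$ and $k\ge3$. Let $\Omega_0\subset\R^d$ be a bounded reference domain with $C^\infty$ boundary $\Sigma$, and let $\sigma$ be the surface measure on $\Sigma$ scaled to have total mass $1$. Let $V$ be a vector field with polynomial components that points strictly outward on $\Sigma$. We write $\Phi_t$ for its flow and $Vu$ for the derivative of $u$ along it. After multiplying $V$ by a small constant, $(y,t)\mapsto\Phi_t(y)$ is a diffeomorphism of $\Sigma\times[-2,2]$ onto a collar around $\Sigma$. We choose the unit of length so that $\Omega_0$ and the collar lie in the interior of the cube $Q=[-1,1]^d$. For a function $g$ on $\Sigma$ with $|g|<2$ set
\[
\gamma_g(y):=\Phi_{g(y)}(y),\qquad \Gamma_gu:=u\circ\gamma_g,
\]
and let $\Omega_g$ be the domain obtained by moving the boundary of $\Omega_0$ to $\gamma_g(\Sigma)$. We consider the family $\GG:=\{g\in C^k(\Sigma)\mid\max|g|<1\}$.

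If $\Sigma$ is a sphere and $V(x)=x$, this describes star-shaped domains in polar coordinates. Up to scaling, every bounded $C^k$ domain belongs to one of these families: approximate its normal by a polynomial field and its boundary by a smooth one. We drop the index $g$ when it is clear. The inner product $\langle\cdot,\cdot\rangle$ and the unmarked norm $\|\cdot\|$ are those of $L_2(\sigma)$, so the weights and the boundary integrals in Eq.\eqref{RL} refer to the parameter $y\in\Sigma$. The maxima of $|p|$ on $Q$ and on $\ov\Omega_g$ are denoted $\|p\|_Q$ and $\|p\|_g$. Positive constants $c,C$ may change from line to line.

\medskip
\textbf{Weights.} Let spaces $\Psi_s\subset L_2(\sigma)$ of dimension $s$ be given for infinitely many $s$, and let $\Pi_s$ be the orthogonal projections onto them. We call the weights {\sf regular} if, with constants independent of $s$,
\begin{enumerate}
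\item[(W1)] $\Pi_sw\to w$ for every $w\in L_2(\sigma)$;
\item[(W2)] $cs\le\sum_{i=1}^s\psi_i(y)^2\le Cs$ almost everywhere, where $\{\psi_i\}$ is an orthonormal basis of $\Psi_s$;
\item[(W3)] $\|\psi\|_{W_2^a(\Sigma)}\le Cs^{a/(d-1)}\|\psi\|$ for all $\psi\in\Psi_s$ and some fixed $0<a<\frac12$.
\end{enumerate}
These conditions express completeness, even distribution and the usual inverse inequality. They hold for discontinuous piecewise polynomials of fixed degree on shape regular quasi-uniform partitions, for trigonometric polynomials and for spherical harmonics. {\it A regular system of weights is fixed from now on.}

\medskip
\textbf{Convergence.} All limits are taken along an arbitrary sequence of pairs $(n,s)$ with $n\to\infty$ and $s\to\infty$. As usual, $\Wo^r_2$ is the closure of $C_c^\infty(\Omega)$ in the Sobolev space $W_2^r=W_2^r(\Omega)$, for an integer $r\ge1$. Following Mosco \cite{Mos}, we write $K_{n,s}\to H$ for a closed subspace $H\subset W_2^r$ if
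\begin{enumerate}
\item[(M1)] every element of $H$ is a $W_2^r$ limit of some $p_{n,s}\in K_{n,s}$;
\item[(M2)] every weak $W_2^r$ limit of a subsequence of any $p_{n,s}\in K_{n,s}$ belongs to $H$.
\end{enumerate}
The weak limits always vanish on the boundary. Indeed, if $p_{n,s}$ are bounded in $W_2^1$ and $w\in L_2(\sigma)$, then by (W1)
\begin{equation}\label{Trace}
\langle w,\Gamma p_{n,s}\rangle=\langle w-\Pi_sw,\Gamma p_{n,s}\rangle\to0.
\end{equation}
The following standard lemma says that the method solves the problem posed on $H$, whether or not this is the intended space.

\begin{lemma}\label{Galerkin}
Let $K_{n,s}\to H$ in $W_2^r$, and let $B$ be a bounded bilinear form on $W_2^r$ with $B(u,u)\ge c\|u\|_{W_2^r}^2-C\|u\|_{L_2(\Omega)}^2$. Suppose that $B(u,\cdot)$ vanishes on $H$ for no non-zero $u\in H$. Then for $f\in L_2(\Omega)$ the trial solutions eventually exist, are unique, and converge in $W_2^r$ to the unique $\ov u\in H$ with $B(\ov u,v)=\int fv\,dx$ for all $v\in H$. If $B$ is symmetric, then for each $i$ its $i$-th eigenvalue on $K_{n,s}$, relative to $L_2(\Omega)$, converges to its $i$-th eigenvalue on $H$.
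\end{lemma}

The intended space for the condition $u=0$ is $W_2^r\cap\Wo_2^1$. Babu\v ska's argument \cite{Bab} shows that it is the limit when there are few multipliers. We include this fact for comparison.

\begin{lemma}\label{Classical}
For every $g\in\GG$ there is $c>0$ such that $s\le cN^{1-1/d}$ implies $K_{n,s}\to W_2^r\cap\Wo_2^1$ in $W_2^r$ for all $r\ge1$.
\end{lemma}

\textbf{Almost every domain.} We use a random series of bumps. Fix a smooth function $0\le w\le1$ on $\R^d$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. For an integer {\sf level} $l$ we always write
\[
\rho=2^{-l},\qquad\text{and we set}\quad\kappa:=k+d.
\]
Let $X_l$ be a maximal subset of $\Sigma$ with mutual distances at least $\rho$, so that $\#X_l\le C\rho^{1-d}$. Define
\begin{equation}\label{Series}
h:=\sum_{l\ge l_*}h_l,\qquad h_l:=\rho^\kappa\sum_{x\in X_l}\xi_{l,x}w_{l,x},\qquad w_{l,x}(y):=w\Big(\frac{y-x}\rho\Big),
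\end{equation}
where the $\xi_{l,x}$ are independent and uniformly distributed on $[-1,1]$. The bumps of one level have bounded overlap. Hence $|h_l|\le C\rho^\kappa$, and $h$ stays in a bounded subset of $C^{k+1}(\Sigma)$. We take $l_*$ so large that $\sum_l\max|h_l|\le\frac14$.

A property holds for {\sf almost every} $g\in\GG$ if for {\it every} $g_0\in C^k(\Sigma)$, with probability one, $g=g_0+h$ either has the property or is not in $\GG$. Only $g_0$ with $\max|g_0|\le\frac54$ matter, and we assume this bound below. The exceptional set is then shy, and the property prevalent, in the sense of \cite{HSY}. This is the usual substitute for Lebesgue measure zero in a Banach space. In particular, the property holds on a dense subset of $\GG$.

\begin{theorem}\label{Main}
Let $d\ge2$, $3\le k<\infty$, and let the weights be regular. For almost every $g\in\GG$ the following is true on $\Omega_g$ along every sequence with $n,s\to\infty$.
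\begin{enumerate}
\item[(i)] If $s/N\to0$, then the boundary equations are eventually linearly independent, and $K_{n,s}\to\Wo_2^1$ in $W_2^1$.
\item[(ii)] If $s/N\to0$ and $s/N^{1-1/d}\to\infty$, then $K_{n,s}\to\Wo_2^r$ in $W_2^r$ for every $r\ge1$.
\item[(iii)] If $\liminf s/N>0$, then every weak $W_2^1$ limit of a subsequence of any $p_{n,s}\in K_{n,s}$ vanishes identically near almost every point of the boundary.
\end{enumerate}
\end{theorem}

The hypotheses are insensitive to multiplying $n$ by a constant. So the theorem also covers trial spaces lying between $\PP_n$ and $\PP_{Cn}$, such as the tensor products of monomials used in \cite{JK}.

\begin{corollary}\label{Membrane}
For almost every $g\in\GG$ and every $f\in L_2(\Omega_g)$ that is non-zero almost everywhere, the trial solutions of $-\nabla^2u=f$, $u|_{\partial\Omega_g}=0$, converge to the exact solution in $W_2^1$ as $n,s\to\infty$ if and only if $s/N\to0$.
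\end{corollary}

Sufficiency follows from (i) and Lemma \ref{Galerkin}, for any $f\in L_2$. If $s/N\not\to0$, then (iii) applies to a subsequence, while the exact solution can not vanish on an open set. Since Lemma \ref{Galerkin} does not need symmetry, sufficiency extends to non-symmetric second order forms satisfying its hypotheses. In our setting this justifies the Galerkin version of the method proposed at the end of \cite{JK}.

\section{Polynomials on a typical boundary}\label{s4}

By the Remez inequality \cite{BG}, a polynomial of degree $n$ is at least $(c\eps)^n\|p\|_Q$ in absolute value on all of $Q$ except for a set of volume $\eps$. Nothing like this holds for the arc length on the boundaries of Section \ref{s2}, where a non-zero polynomial vanishes along an arc. It does hold on almost every boundary.

\begin{theorem}\label{Remez}
For almost every $g\in\GG$ there are $c,A>0$ with the following property. If $n\ge1$, $p\in\PP_n$ and $0<\eps\le1$, then for all $y\in\Sigma$ outside a set of measure at most $\eps$ the point $x=\gamma_g(y)$ satisfies
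\begin{gather}
|p(x)|\ge(c\eps)^{An}\|p\|_Q,\label{RemGlob}\\
|p(z)|\le e^{\eps n}|p(x)|\quad\text{for all }z\in\CC^d\text{ with }|z-x|\le(c\eps)^A.\label{RemLoc}
\end{gather}
\end{theorem}

The bound \eqref{RemGlob} implies that the boundary is not pluripolar in $\CC^d$. Diederich and Forn\ae ss \cite{DF} constructed a smooth non-pluripolar curve in $\CC^2$. On the other hand, analytic hypersurfaces of $\R^d$, and those from low Gevrey classes, are pluripolar \cite{CLP,Ero}, so the theorem has no analog for them.

The difficulty is that one boundary has to serve all polynomials at once. To reduce their number, take $p\in\PP_n$ with $\|p\|_Q=1$ and define
\begin{equation}\label{Phi}
\varphi:=\frac1n\log|p|,\qquad
\varphi^\delta(z):=\frac1{(2\pi)^d}\int_{[0,2\pi]^d}\varphi(z_1+\delta e^{it_1},\dots,z_d+\delta e^{it_d})\,dt.
\end{equation}
The function $\varphi^\delta$ has Lipschitz constant $C/\delta$. Describing a general function of this kind to a fixed accuracy takes about $\delta^{-d}$ bits, but for $\varphi^\delta$ a power of $\log(1/\delta)$ is enough, whatever the degree.

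\begin{lemma}\label{Entropy}
Let $0<\delta\le\eps\le\frac14$. The set of all functions $\varphi^\delta$, for all $n$ and $p$, can be split into at most $\exp\big(C(\eps^{-1}\log^2\delta)^{d+1}\big)$ classes so that any two functions of one class differ by at most $\eps$ on $Q$. The constant depends only on $d$.
\end{lemma}

We derive this from Demailly's approximation by Bergman kernels \cite{Dem}. Bergman approximation was recently used to estimate the entropy of K\"ahler potentials, in different metrics, in \cite{His}. Given the lemma, the $\rho^{1-d}$ random variables of level $l$ are many more than we need to control all the functions $\varphi^\delta$ with $\delta$ a power of $\rho$. Theorem \ref{Remez} follows by summing over the levels.

\section{Solvability of the boundary equations}\label{s5}

The usual way to prove (M1) is to approximate a given function by a polynomial, and then add a correction to satisfy the boundary equations. The correction is bounded by the boundary residual divided by the inf-sup constant
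\begin{equation}\label{Beta}
\beta_{n,s}:=\inf_{\psi\in\Psi_s}\ \sup_{p\in\PP_n}\frac{\langle\psi,\Gamma p\rangle}{\|\psi\|\,\|p\|_{W_2^1}}.
\end{equation}
But it suffices to approximate smooth functions with compact support, and for them the residual can be made as small as $e^{-cn}$. Therefore, {\it convergence only requires $\beta_{n,s}\ge e^{-o(n)}$.} The next theorem supplies such a bound exactly when $s/N\to0$.

\begin{theorem}\label{Solve}
For almost every $g\in\GG$ there is $C$ such that for all large $s$ and every $\psi\in\Psi_s$ there exists a polynomial $q$ with
\[
\Pi_s\Gamma q=\psi,\qquad\deg q\le Cs^{1/d},\qquad\|q\|_Q\le\exp(Cs^{1/d})\,\|\psi\|.
\]
\end{theorem}

The order of the degree is optimal by counting dimensions. We will see in Section \ref{s6} that for such degrees the order of the exponent is optimal too.

The proof uses one very fine level of Eq.\eqref{Series} at a time. Put $g':=g-h_l$. The number $\langle\psi,\Gamma_gp\rangle$ depends on $h_l$ almost linearly, with derivative $\psi\,\Gamma_{g'}Vp$. If $M$ such derivatives are independent, the $M$ numbers are unlikely to be small together.

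\begin{lemma}\label{SmallBall}
Let $g=g_0+h$, let $l$ be large enough depending on $g_0$, and let $n,s,M\le\rho^{-a/40}$. Condition on all levels except $l$, so that $g'$ is fixed. Suppose that $\psi_i\in\Psi_s$ and $p_i\in\PP_n$, $1\le i\le M$, satisfy $\|\psi_i\|\le1$, $\|p_i\|_{g'}\le1$ and
\begin{equation}\label{Nondeg}
\Big\|\sum_{i=1}^Mb_i\,\psi_i\,\Gamma_{g'}Vp_i\Big\|\ge\rho^{a/4}|b|\quad\text{for all }b\in\R^M.
\end{equation}
Then the probability that $|\langle\psi_i,\Gamma_gp_i\rangle|\le\rho^{2\kappa-1}$ for all $i$ is at most $\rho^M$.
\end{lemma}

We apply this with all $\psi_i$ equal to one weight $\psi$, and verify Eq.\eqref{Nondeg} by Theorem \ref{Remez}. That theorem gives less when $\psi$ is concentrated on a small set, and treating all weights alike would lose a logarithm in the exponent. However, concentrated weights are few, so they can be tested on fewer polynomials of lower degree. This idea is borrowed from the study of the least singular value of random matrices, see \cite{RV}. By an $\eta$-net of a set we mean a subset that comes within $\eta$ of each of its elements.

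\begin{lemma}\label{Sparse}
For $1\le\nu\le s$ and $0<\eta\le\frac12$ the set of $\psi\in\Psi_s$ with $\|\psi\|=1$ and $\sigma\{|\psi|>\eta\}\le\nu/s$ has a $5s\eta$-net in $L_2(\sigma)$ with at most $(s/\eta)^{C\nu}$ elements.
\end{lemma}

\section{Locking and plates}\label{s6}

Although a typical boundary distinguishes all $N$ trial functions, it takes high precision to tell them apart there. At lower precision they span many fewer dimensions. Set
\[
\Delta(n,l):=\frac{n^{d-1}\,l}{\log(n/l)}.
\]

\begin{lemma}\label{Layer}
Let $\max|g|\le\frac32$. There are $c,C$, depending on $g$ only through a bound on its $C^3$ norm, such that for $\log n\le l\le cn$ the following holds. On the layer $\{x\in\R^d\mid\dist(x,\partial\Omega_g)\le n^{-3}\}$ there is a linear space $\ZZ$ of bounded Borel functions, $\dim\ZZ\le C\Delta(n,l)$, that approximates both $p$ and $Vp$ uniformly to within $2^{-3\kappa l}$ for every $p\in\PP_n$ with $\|p\|_g\le1$.
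\end{lemma}

The proof is by piecewise Taylor expansion, as in the entropy estimates of \cite{Ero}. If $s>\dim\ZZ$, then some weight is orthogonal to $\Gamma\ZZ$, and Eq.\eqref{Markov} of the Appendix gives $\beta_{n,s}\le Cn^d2^{-3\kappa l}$. Taking for $l$ a large multiple of $\log n$, we see that {\it on every domain of our family $\beta_{n,s}$ decays faster than any power of $n$ when $s/n^{d-1}\to\infty$.} Taking for $l$ a small multiple of $n$, we get $\beta_{n,s}\le\exp(-cs^{1/d})$ for large $n\asymp s^{1/d}$, which matches Theorem \ref{Solve}.

When $s$ is much larger than $\Delta(n,l)$ the boundary equations are effectively overdetermined. A polynomial can then satisfy them only by being insensitive to the fine details of the boundary, that is, by having a small derivative across it.

\begin{theorem}\label{Lock}
For almost every $g\in\GG$ and every $0<\theta<1$ there is $C_\theta$ with the following property. If $n$ is large and the integers $l,s$ satisfy
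\[
C_\theta\log n\le l\le n/C_\theta,\qquad C_\theta\,\Delta(n,l)\le s\le n^d,
\]
then every $p\in K_{n,s}$ has $|\Gamma Vp|\le2^{-al/8}\|p\|_g$ outside a set of measure at most $\theta$.
\end{theorem}

Eq.\eqref{RemLoc} spreads this smallness to balls around most boundary points. For $l\asymp\log n$ the balls shrink like a power of $n$, which is slow enough to make all derivatives vanish on the boundary in the limit. For $l\asymp n$ they do not shrink at all. These are the mechanisms behind parts (ii) and (iii) of Theorem \ref{Main}.

\medskip
\textbf{Problem 3.} Consider the bending of a simply supported plate $\Omega_g\subset\R^2$ with Poisson ratio $0\le\upsilon<1$ under a load $f\in L_2$ that is positive almost everywhere. The bilinear form is
\[
B(u,v)=\int_\Omega(1-\upsilon)\sum_{i,j}u_{x_ix_j}v_{x_ix_j}+\upsilon\,\nabla^2u\,\nabla^2v\;dx.
\]
The only essential condition is $u=0$, so the energy space is $W_2^2\cap\Wo_2^1$. The clamped plate has the same form on $\Wo_2^2$, and Lemma \ref{Galerkin} applies to both spaces.

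The two deflections are different. Indeed, let $v\in W_2^2\cap\Wo_2^1$ solve $-\nabla^2v=1$, so that $v>0$. For $u\in\Wo_2^2$ integration by parts gives $B(u,v)=\int\nabla^2u\,\nabla^2v\,dx=-\int\nabla^2u\,dx=0$, whereas $\int fv\,dx>0$.

\begin{corollary}\label{Plate}
For almost every $g\in\GG$ there is $c>0$ such that, as $n,s\to\infty$, the trial solutions of Problem 3 converge in $W_2^2$ to the correct deflection if $s\le c\sqrt N$, and do not converge to it if $s/\sqrt N$ is unbounded. If $s/\sqrt N\to\infty$ and $s/N\to0$, then they converge to the deflection of the clamped plate, and each computed eigenfrequency converges to the corresponding clamped one.
\end{corollary}

The two convergence claims follow from Lemmas \ref{Galerkin}, \ref{Classical} and Theorem \ref{Main}(ii). If $s/\sqrt N$ is unbounded, then either (ii) or (iii) applies to a subsequence, and both exclude the correct limit.

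\section{Conclusions}\label{s7}

We found how many multipliers the Ritz method admits with polynomial trial functions and regular weights, on almost every $C^k$ domain with $3\le k<\infty$. In this setting:
\begin{itemize}
\item For the Poisson equation the rule $N\gg s$, read as $s/N\to0$, is the exact condition for convergence for all loads. No fixed positive ratio $s/N$ is small enough.
\item Convergence of trial solutions and inf-sup stability have different thresholds, $N$ and $N^{1-1/d}$ respectively.
\item For simply supported plates the admissible number of multipliers has order $\sqrt N$. In the range $\sqrt N\ll s\ll N$ the system is eventually non-singular and the trial solutions converge, but to the clamped deflection. So observed convergence is no evidence that the answer is right.
\end{itemize}

These are asymptotic statements about Eq.\eqref{RL} solved exactly. Past the inf-sup range the system is very ill-conditioned, and we make no claims about rounding errors or about convergence of the multipliers. The exceptional set of domains may depend on the weights, and the proof does not decide whether a given domain belongs to it. It would be interesting to find the threshold for typical analytic boundaries, where Theorem \ref{Remez} is false and some other argument is needed.

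\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

In the probabilistic arguments $g_0$ is fixed and $g=g_0+h$. Then $g$ and all $g'=g-h_l$ are bounded by $\frac32$ and have uniformly bounded $C^3$ norms. Constants may depend on $g_0$ and on the fixed data, and they are non-random unless they come from Theorem \ref{Remez}. The conclusions of Theorems \ref{Remez}--\ref{Lock} define Borel sets of functions $g$, and Theorem \ref{Main} will be proved for every $g$ in their intersection.

We first recall some polynomial inequalities. Bernstein's lemma, applied in each variable, gives for $p\in\PP_n$ and $z\in\CC^d$
\begin{equation}\label{Bern}
|p(z)|\le\|p\|_Q\exp\Big(n\sum_iG(z_i)\Big),\qquad
G(\zeta)\le\min\big\{|\zeta|,\,C\dist(\zeta,[-1,1])^{1/2}\big\},
\end{equation}
where $G$ is the Green function of $\CC\setminus[-1,1]$ with pole at infinity. By an affine change of variables this applies to any box. Every point of $\ov\Omega_g$ lies in a rotated cube of fixed size contained in $\ov\Omega_g$. Hence $|p|\le C\|p\|_g$ at all complex points within $2n^{-2}$ of $\Omega_g$. The Cauchy estimates give the first of the inequalities
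\begin{equation}\label{Markov}
|\partial^\alpha p(x)|\le C_\alpha n^{2|\alpha|}\|p\|_g\ \text{ if }\dist(x,\Omega_g)\le n^{-2},\qquad
\|p\|_g\le Cn^d\|p\|_{L_2(\Omega_g)}.
\end{equation}
The second follows from the first, since $|p|\ge\frac12\|p\|_g$ on a part of $\Omega_g$ of volume $cn^{-2d}$.

\begin{proof}[Proof of {\bf Lemma \ref{Galerkin}}]
The solution $\ov u$ exists and is unique by the Fredholm alternative. We claim that eventually, for $u\in K_{n,s}$, the norm of the functional $B(u,\cdot)$ on $K_{n,s}$ is at least $c\|u\|_{W_2^r}$. Otherwise, along a subsequence there are weakly convergent unit vectors for which these norms tend to $0$. Their limit $u$ is in $H$ by (M2), and $B(u,\cdot)=0$ on $H$ by (M1), so $u=0$. By compact embedding the unit vectors tend to $0$ in $L_2$, which contradicts the lower bound on $B$.

Thus the trial solutions $u_{n,s}$ exist and are unique. The functional $F(v):=\int fv\,dx-B(\ov u,v)$ vanishes on $H$, so by (M2) its norm on $K_{n,s}$ tends to $0$. Choose $p_{n,s}\to\ov u$ by (M1). Then $B(u_{n,s}-p_{n,s},v)=F(v)+B(\ov u-p_{n,s},v)$ for $v\in K_{n,s}$, and the claim gives $u_{n,s}-p_{n,s}\to0$.

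For the eigenvalues use the min-max principle. The bound on the upper limit comes from applying (M1) to the first $i$ eigenfunctions on $H$. The first $i$ orthonormal eigenfunctions on $K_{n,s}$ are then bounded in $W_2^r$. Their weak limits are orthonormal and lie in $H$, and weak lower semicontinuity of $B(u,u)$ bounds the lower limit.
\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{Classical}}]
Eq.\eqref{Trace} gives (M2). For a function $v$ on $Q$ let $|v|_t$ be the periodic $W_2^t$ norm of $v(\cos\vartheta_1,\dots,\cos\vartheta_d)$, and let $S_nv\in\PP_n$ be the partial sum of its Chebyshev series. For $\frac12<t\le r$ we have
\[
|S_nv|_r\le Cn^{r-t}|v|_t,\qquad\|\Gamma(v-S_nv)\|\le Cn^{1/2-t}|v-S_nv|_t.
\]
The second bound follows by applying the trace inequality $\|\Gamma v\|^2\le C|v|_0|v|_1$ to the dyadic blocks of the series.

Let $\mathcal E:W_2^a(\Sigma)\to W_2^{a+1/2}(\R^d)$ be a bounded right inverse of $\Gamma$, with values supported in a fixed compact subset of the interior of $Q$. By (W3), for $\psi\in\Psi_s$,
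\[
\|\psi-\Gamma S_n\mathcal E\psi\|\le Cn^{-a}s^{a/(d-1)}\|\psi\|\le\tfrac12\|\psi\|
\]
if $s/n^{d-1}$ is small enough. So $\Pi_s\Gamma S_n\mathcal E$ has an inverse of norm at most $2$ on $\Psi_s$, and each $\psi\in\Psi_s$ equals $\Pi_s\Gamma q$ for some $q\in\PP_n$ with $\|q\|_{W_2^r}\le Cn^{r-1/2}\|\psi\|$.

Extend a given $u\in W_2^r\cap\Wo_2^1$ to a $W_2^r$ function with compact support inside $Q$. Then $S_nu\to u$ in $W_2^r$ and $\|\Gamma S_nu\|=o(n^{1/2-r})$. The polynomial $q$ corresponding to $\psi=\Pi_s\Gamma S_nu$ tends to $0$, and $S_nu-q\in K_{n,s}$.
\end{proof}

The next two proofs use the following properties of the functions in Eq.\eqref{Phi}, for $0<\delta\le\frac14$. They are plurisubharmonic, decrease to $\varphi$ as $\delta\downarrow0$, and
\begin{equation}\label{PhiProp}
|\varphi^\delta(z)-\varphi^\delta(z')|\le\frac d\delta|z-z'|,\qquad
\int_Q(\varphi^\delta-\varphi)\,dx\le C\delta,\qquad
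\sup_{\max|z_i|\le4}|\varphi^\delta|\le C\log\frac1\delta.
\end{equation}
To see this, average in one variable at a time. The polynomial has at most $n$ roots $\zeta_j$ in that variable, and averaging replaces $\log|\zeta-\zeta_j|$ by $\log\max(|\zeta-\zeta_j|,\delta)$. The new function has Lipschitz constant $1/\delta$, and the integral over $\R$ of its difference with the old one is at most $2\delta$. This gives the first two bounds, and also $\varphi^1-d\log(1/\delta)\le\varphi^\delta\le\varphi^1$. Finally, $\varphi^1$ has Lipschitz constant at most $d$, is non-negative at a point of $Q$ where $|p|=1$, and $\varphi^1(0)\le C$ by Eq.\eqref{Bern}. This gives the third bound.

\begin{proof}[Proof of {\bf Lemma \ref{Entropy}}]
We use Demailly's theorem \cite[Proposition 3.1]{Dem}, \cite[Theorem 4.2]{DeK}. Let $\phi$ be plurisubharmonic on a bounded pseudoconvex domain $U\subset\CC^d$, and let $D$ be a positive integer. Let $\{f_i\}$ be an orthonormal basis of the holomorphic functions in $L_2(U,e^{-2D\phi})$, and set $S=\sum|f_i|^2$. Then for $0<t<\dist(z,\partial U)$
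\[
\phi(z)-\frac CD\le\frac{\log S(z)}{2D}\le\sup_{|z'-z|<t}\phi(z')+\frac1D\log\frac C{t^d},
\]
where $C$ does not depend on $D$ or $\phi$.

Let $U$ be the polydisk of radius $4$, and take $\phi=\varphi^\delta$, $D=\lceil C_1\eps^{-1}\log(1/\delta)\rceil$ and $t=\delta/D$. By Eq.\eqref{PhiProp}, on the polydisk of radius $3$
\[
\Big|\frac{\log S}{2D}-\varphi^\delta\Big|\le\frac{C\log(D/\delta)}D\le\frac\eps4
\]
if $C_1$ is large enough. In particular, $|\log S|\le T:=C\eps^{-1}\log^2\delta$ there.

The function $F(z)=\sum f_i(z)\ov{f_i(\ov z)}$ is holomorphic on this polydisk, satisfies $|F|\le e^T$, and equals $S$ on $Q$. Its Taylor coefficients are at most $e^T3^{-|\alpha|}$. So the coefficients with $|\alpha|\le CT$, rounded to precision $e^{-CT}$, determine $S$ on $Q$ to within $\frac12e^{-T}$. Classify the functions by these rounded coefficients, which gives at most $\exp(CT^{d+1})$ classes. Within one class $|S_1-S_2|\le e^{-T}\le\min(S_1,S_2)$ on $Q$, and therefore $|\varphi_1^\delta-\varphi_2^\delta|\le\frac\eps2+\frac{\log2}{2D}\le\eps$.
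\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Remez}}]
We may assume $\|p\|_Q=1$. For large $l$ put
\[
\delta_l:=\rho^{\kappa+2},\qquad\eps_l:=\rho^{1/(4d+4)},\qquad\chi_l:=\varphi^{\delta_l}-\varphi^{\delta_{l+1}}\ge0.
\]
By Lemma \ref{Entropy}, the set of all functions $\chi_l$, for all $n$ and $p$, has a non-random $\eps_l$-net $\NN_l$ in $C(Q)$ with $\log\#\NN_l\le Cl^{2d+2}\rho^{-1/4}$.

Fix $\chi\in\NN_l$. By Eq.\eqref{PhiProp} the set $E=\{x\in Q\mid\chi(x)>\eps_l\}$ has volume at most $C\delta_l/\eps_l\le C\rho^{\kappa+1}$. Let $Y=\sigma\{y\mid\gamma_g(y)\in E\}$, and condition on all levels except $l$. Each $y$ is within $\rho$ of some $x\in X_l$, so $g(y)$ is the sum of $\rho^\kappa\xi_{l,x}$ and an independent variable. Its density is therefore at most $\rho^{-\kappa}$, and
\[
\mathbb EY\le\rho^{-\kappa}\int_\Sigma\int_{-2}^2\mathbf 1_E(\Phi_t(y))\,dt\,d\sigma\le C\rho.
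\]
McDiarmid's inequality \cite{McD} states that if a function of independent variables changes by at most $c_i$ when the $i$-th variable is changed, then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_i^2)$. Here there are at most $C\rho^{1-d}$ variables, and $c_i\le C\rho^{d-1}$. Since $d\ge2$, we get $\mathbb P(Y>2\rho^{1/4})\le\exp(-c\rho^{-1/2})$.

These probabilities are summable over $\chi\in\NN_l$ and over $l$. By the Borel-Cantelli lemma, almost surely there is $l_1$ such that for all $l\ge l_1$ and all polynomials $\sigma\{\chi_l\circ\gamma_g>2\eps_l\}\le2\rho^{1/4}$. Since $\varphi^{\delta_j}-\varphi=\sum_{l\ge j}\chi_l$, summation gives
\[
\sigma\{(\varphi^{\delta_j}-\varphi)\circ\gamma_g>C_2\eps_j\}\le C_2\eps_j\qquad\text{for all }j\ge l_1.
\]
Given $\eps$, take the least $j\ge l_1$ with $C_2\eps_j\le\eps/2$. Then $\delta_j\ge c\eps^{(\kappa+2)(4d+4)}$, and $\varphi(x)\ge\varphi^{\delta_j}(x)-\eps/2$ at $x=\gamma_g(y)$ for $y$ outside a set of measure $\eps$. The third bound in Eq.\eqref{PhiProp} now yields Eq.\eqref{RemGlob}. The first one shows that for $|z-x|\le\eps\delta_j/(2d)$
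\[
\varphi(z)\le\varphi^{\delta_j}(z)\le\varphi^{\delta_j}(x)+\eps/2\le\varphi(x)+\eps,
\]
which is Eq.\eqref{RemLoc}.
\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{SmallBall}}]
Put $f_i=\psi_i\,\Gamma_{g'}Vp_i$, and let $T$ be the matrix with entries $T_{ix}=\langle f_i,w_{l,x}\rangle$, $x\in X_l$. The trajectory of $V$ from $\gamma_{g'}(y)$ to $\gamma_g(y)$ has length at most $C\rho^\kappa\le n^{-3}$. Taylor's formula along it and Eq.\eqref{Markov} give
\[
\big|\langle\psi_i,\Gamma_gp_i\rangle-\langle\psi_i,\Gamma_{g'}p_i\rangle-\rho^\kappa(T\xi)_i\big|\le Cn^4\rho^{2\kappa}\le\rho^{2\kappa-1},
\]
where $\xi=(\xi_{l,x})_{x\in X_l}$. So the event in question confines $\rho^\kappa T\xi$ to a fixed cube of side $4\rho^{2\kappa-1}$ in $\R^M$.

We now bound $T$ from below. Let $f=\sum b_if_i$ with $|b|=1$. Multiplication by a $C^1$ function is bounded on $W_2^a$, so by (W3) and Eq.\eqref{Markov}, $\|f\|_{W_2^a}\le Csn^4\sqrt M\le\rho^{-a/4}$. Partition $\Sigma$ into cells $\Sigma_x$ by assigning each point to a nearest $x\in X_l$. Then $\sigma(\Sigma_x)\asymp\langle1,w_{l,x}\rangle\asymp\rho^{d-1}$. For the averages $m_x=\langle f,w_{l,x}\rangle/\langle1,w_{l,x}\rangle$, Jensen's inequality and the Slobodeckij formula for the $W_2^a$ norm give
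\[
\sum_x\int_{\Sigma_x}|f-m_x|^2d\sigma\le C\rho^{1-d}\iint_{|y-y'|\le3\rho}|f(y)-f(y')|^2d\sigma\,d\sigma
\le C\rho^{2a}\|f\|_{W_2^a}^2\le C\rho^{3a/2}.
\]
On the other hand, $\|f\|^2\ge\rho^{a/2}$ by Eq.\eqref{Nondeg}. Hence $\sum_x\sigma(\Sigma_x)m_x^2\ge\frac14\rho^{a/2}$ for large $l$, and so $|T^{\top}b|^2\ge c\rho^{d-1+a/2}$.

It follows that $\det TT^{\top}\ge(c\rho^{d-1+a/2})^M$. By the Cauchy-Binet formula this determinant is the sum of squares of at most $(C\rho^{1-d})^M$ minors of order $M$. So one of the minors is at least $\rho^{dM}$ in absolute value. Fix the variables $\xi_{l,x}$ that do not belong to its columns. Then $\rho^\kappa T\xi$ is uniformly distributed on a parallelepiped of volume at least $(2\rho^{\kappa+d})^M$. The probability of the cube is at most $(2\rho^{\kappa-d-1})^M=(2\rho^{k-1})^M\le\rho^M$.
\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{Sparse}}]
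Let $\NN$ be a maximal subset with mutual distances at least $5s\eta$. It is a finite net, and we count its elements by volume sampling, cf.\ \cite{AB}. Let $\{\psi_i\}$ be an orthonormal basis of $\Psi_s$ and $R=(\psi_i(y_j))_{i,j\le s}$. Draw $(y_1,\dots,y_s)\in\Sigma^s$ with density $(\det R)^2/s!$. Expanding the determinants and using orthonormality shows that this is a probability density, that the expected number of points in a set $E$ is $\int_E\sum\psi_i^2\,d\sigma$, and that each squared cofactor of $R$ has integral $(s-1)!$.

By the last fact, the expected sum of the squared entries of $R^{-1}$ is at most $s$. So with probability at least $\frac34$ this sum is at most $4s$, and then
\begin{equation}\label{Norming}
\|\psi\|\le2s\max_j|\psi(y_j)|\quad\text{for all }\psi\in\Psi_s.
\end{equation}
By (W2), for $\psi\in\NN$ the expected number of $j$ with $|\psi(y_j)|>\eta$ is at most $C\nu$. Applying Markov's inequality twice, with probability at least $\frac34$ this number is at most $8C\nu$ for at least half of $\NN$. Fix points for which both events occur and at which (W2) holds.

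For each $\psi$ from that half of $\NN$, round the values $\psi(y_j)$ to the nearest multiples of $2\eta$, breaking ties toward $0$. By Eq.\eqref{Norming}, two functions with equal roundings are within $4s\eta$ of each other, and so coincide. A rounded vector has at most $8C\nu$ non-zero entries, each with at most $C\sqrt s/\eta$ possible values. Hence $\#\NN\le2(1+Cs^{3/2}/\eta)^{8C\nu}$.
\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Solve}}]
{\it Test polynomials.} Choose $x^0\in\Sigma$ and an affine function $\omega$ with $\omega(x^0)=0$, $V\omega(x^0)\ne0$ and $\|\omega\|_Q\le1$. Let $q_1,q_2,\dots$ be the products $\omega x^\alpha$ listed by increasing degree. Then $\|q_i\|_Q\le1$, and $q=\sum_{i\le M}b_iq_i$ has degree at most $CM^{1/d}$.

Every point of a small cube $Q'$ around $x^0$ is joined to the plane $\omega=0$ by a trajectory of $V$ inside $Q$ of duration at most $1$. Hence $\max_{Q'}|q|\le\|Vq\|_Q$. Apply Eq.\eqref{Bern} to $q/\omega$ on a fixed subcube of $Q'$ that misses the plane, and then Parseval's identity on the unit torus. This gives
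\begin{equation}\label{Test}
\|Vq\|_Q\ge\exp(-CM^{1/d})\,|b|.
\end{equation}

{\it The almost sure event.} Let $s$ be large, and let $1\le\nu\le s$ and $l\ge s^{1/(2d)}$ be integers. Let $\NN(s,\nu,l)$ be the net from Lemma \ref{Sparse} with $\eta=\rho^{2\kappa}$. It has at most $\rho^{-C_3\nu}$ elements for a fixed integer $C_3$. Put $M=(C_3+1)\nu$ and $n=\deg q_M$, so that $n,s,M\le\rho^{-a/40}$.

Call $\psi'\in\NN(s,\nu,l)$ {\sf admissible} if Eq.\eqref{Nondeg} holds with $\psi_i=\psi'$ and $p_i=q_i$, $i\le M$. This depends only on $g'=g-h_l$. By Lemma \ref{SmallBall}, except with probability $\rho^{M-C_3\nu}\le\rho$,
\begin{equation}\label{Event}
\max_{i\le M}|\langle\psi',\Gamma_gq_i\rangle|>\rho^{2\kappa-1}\quad\text{for all admissible }\psi'\in\NN(s,\nu,l).
\end{equation}
The exceptional probabilities are summable over $s,\nu,l$. So almost surely Eq.\eqref{Event} holds for all large $s$ and all such $\nu,l$. Fix $g$ for which this and the conclusion of Theorem \ref{Remez} are true.

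{\it Choice of the level.} Let $\psi\in\Psi_s$ with $\|\psi\|=1$. Set $\Lambda=\lceil32\kappa/a\rceil$ and
\[
l_j=\Lambda^j\lceil C_4s^{1/(2d)}\rceil,\qquad\nu_j=\min(s,\Lambda^{2dj}),\qquad j=0,1,\dots,
\]
where $C_4\ge1$ will be chosen independently of $s$ and $\psi$. Let $j$ be the least index with
\begin{equation}\label{Stop}
\sigma\{|\psi|>2^{-2\kappa l_j}\}\le\nu_j/s.
\end{equation}
This inequality is trivial once $\nu_j=s$. So $\Lambda^j\le\Lambda s^{1/(2d)}$ and $l_j\le2\Lambda C_4s^{1/d}$. From now on $l=l_j$ and $\nu=\nu_j$.

The set $E=\{|\psi|>\rho^{a/16}\}$ has measure at least $c\nu/s$. For $j\ge1$ this holds because Eq.\eqref{Stop} fails for $j-1$, while $2^{-2\kappa l_{j-1}}\ge\rho^{a/16}$ and $\nu_{j-1}\ge\Lambda^{-2d}\nu$. For $j=0$ it holds because (W2) gives $\psi^2\le Cs$, and so $1\le\frac14+Cs\,\sigma\{|\psi|>\frac12\}$.

For $q=\sum_{i\le M}b_iq_i$ apply Eq.\eqref{RemGlob} to $Vq$ with $\eps=\sigma(E)/2$. Together with Eq.\eqref{Test} this yields
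\[
\|\psi\,\Gamma_gVq\|\ge\rho^{a/16}\exp\Big(-C\nu^{1/d}\log\frac{es}\nu\Big)|b|,
\]
with $C$ independent of $C_4$. Moreover,
\[
\nu^{1/d}\log\frac{es}\nu\le C(\nu s)^{1/(2d)}\le C\Lambda^js^{1/(2d)}\le\frac{Cl}{C_4}.
\]
We fix $C_4$ so large that $\|\psi\,\Gamma_gVq\|\ge\rho^{a/8}|b|$.

{\it Conclusion.} By Eq.\eqref{Stop} there is $\psi'\in\NN(s,\nu,l)$ with $\|\psi-\psi'\|\le5s\rho^{2\kappa}$. By Eq.\eqref{Markov},
\[
\|\psi'\,\Gamma_{g'}Vq-\psi\,\Gamma_gVq\|\le Csn^4\sqrt M\rho^\kappa|b|\le\rho|b|.
\]
So $\psi'$ is admissible, and Eq.\eqref{Event} gives an $i\le(C_3+1)s$ with
\[
|\langle\psi,\Gamma_gq_i\rangle|\ge\rho^{2\kappa-1}-5s\rho^{2\kappa}\ge\rho^{2\kappa}\ge\exp(-Cs^{1/d}).
\]
Consider the compact symmetric convex set $\{\Pi_s\Gamma q\mid\deg q\le Cs^{1/d},\ \|q\|_Q\le1\}$ in $\Psi_s$. We have shown that its support function is at least $\exp(-Cs^{1/d})$ on unit vectors. Therefore it contains the ball of that radius, as claimed.
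\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{Layer}}]
Put $\tau=l/n\le c$. At a boundary point choose orthonormal coordinates $(x',x_d)$ in which $\Omega_g$ is locally $\{x_d<F(x')\}$, with $F(0)=0$, $\nabla F(0)=0$ and $\|F\|_{C^3}\le C$. Let $F_2$ be the quadratic Taylor polynomial of $F$.

The map $(x',t)\mapsto(x',t-C\,x'\cdot x')$ sends a box $|x_i'|\le c$, $-c\le t\le0$, into $\ov\Omega_g$. Its composition with $p$ has degree at most $2n$, and Eq.\eqref{Bern} for this box gives
\[
|p(z',z_d)|\le\exp\big(Cn(|z'|+|z_d|^{1/2})\big),\qquad z\in\CC^d.
\]
By Eq.\eqref{Markov} the same holds for $Vp$ with an extra factor $Cn^2\le e^{Cl}$. Let $P$ be either $p$ or $Vp$. Then $P(z',t+F_2(z'))$ is bounded by $e^{Cl}$ on the polydisk $|z_i'|\le2\tau$, $|t|\le\tau^2$. On the real patch $|x_i'|\le\tau$, $|t|\le C\tau^3$, its Taylor term containing $(x')^\alpha t^j$ is therefore at most
\[
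e^{Cl}\,2^{-|\alpha|}(C\tau)^j\le e^{Cl}\,2^{-|\alpha|}\tau^{j/2}.
\]
For large $C_5$ the terms with $|\alpha|>C_5l$ or $j>C_5l/\log(1/\tau)$ add up to at most $2^{-3\kappa l}$. Since $l\ge\log n\ge\log(1/\tau)$, at most $Cl^d/\log(1/\tau)$ terms remain.

As $|F-F_2|\le C|x'|^3$ and $n^{-3}\le\tau^3$, the layer is covered by $C\tau^{1-d}$ such patches. Make them disjoint, and let $\ZZ$ consist of the functions that are combinations of the remaining monomials on each piece. Its dimension is at most $C\tau^{1-d}l^d/\log(1/\tau)=C\Delta(n,l)$.
\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Lock}}]
It is enough to treat countably many $\theta$, and hence a single one. Fix $n,l,s$ as in the statement, with $C_\theta$ so large that Lemma \ref{Layer} applies and $n^d\le\rho^{-a/40}$. Condition on all levels except $l$.

Apply Lemma \ref{Layer} to $g'$. Its layer contains $\partial\Omega_g$. For $\|p\|_{g'}\le1$ the pair $(p,Vp)$ is within $\rho^{3\kappa}$ of the ball of radius $Cn^2$ in $\ZZ\times\ZZ$. By comparing volumes in that space, the set of such $p$ has a $\rho^{2\kappa}$-net $\NN$, with respect to the maximum of $|p|$ and $|Vp|$ on the layer, such that $\#\NN\le\rho^{-C\Delta(n,l)}$.

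Call $p'\in\NN$ {\sf steep} if $E=\{|\Gamma_{g'}Vp'|\ge\rho^{a/6}\}$ has measure at least $\theta$. The quadratic form $\int_E\psi^2d\sigma$ on $\Psi_s$ has eigenvalues in $[0,1]$, and for steep $p'$ its trace is at least $c\theta s$ by (W2). So at least $M=\lceil c\theta s/2\rceil$ eigenvalues are not less than $c\theta/2$. The corresponding orthonormal eigenfunctions $\psi_1,\dots,\psi_M$ satisfy
\[
\Big\|\sum b_i\psi_i\,\Gamma_{g'}Vp'\Big\|\ge\rho^{a/6}(c\theta/2)^{1/2}|b|\ge\rho^{a/4}|b|
\]
for large $n$. By Lemma \ref{SmallBall} with all $p_i=p'$, except with probability $\rho^{M-C\Delta(n,l)}$,
\begin{equation}\label{Steep}
\|\Pi_s\Gamma_gp'\|>\rho^{2\kappa-1}\quad\text{for all steep }p'\in\NN.
\end{equation}
For large $C_\theta$ the exceptional probability is at most $\rho$.

Suppose that some $p\in K_{n,s}$ violates the conclusion, and scale it so that $\|p\|_{g'}=1$. Then $\|p\|_g\ge c$ by Eq.\eqref{Markov}. Let $p'\in\NN$ be within $\rho^{2\kappa}$ of $p$. On a set of measure greater than $\theta$ we have
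\[
|\Gamma_{g'}Vp'|\ge c\rho^{a/8}-Cn^4\rho^\kappa-\rho^{2\kappa}\ge\rho^{a/6},
\]
so $p'$ is steep. But $\|\Pi_s\Gamma_gp'\|=\|\Pi_s\Gamma_g(p'-p)\|\le\rho^{2\kappa}$, contrary to Eq.\eqref{Steep}.

Thus the conclusion fails for given $n,l,s$ with probability at most $2^{-l}$. The sum over the allowed $l$ and $s$ is at most $2n^{d-40d/a}$. This is summable in $n$, and the Borel-Cantelli lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Main}}]
Fix $g$ for which the conclusions of Theorems \ref{Remez}, \ref{Solve} and \ref{Lock} hold.

(i) Since $s^{1/d}=o(n)$, Theorem \ref{Solve} shows that eventually $\Pi_s\Gamma$ maps $\PP_n$ onto $\Psi_s$. This is the independence of the boundary equations. Eq.\eqref{Trace} gives (M2). We prove (M1) for $H=\Wo_2^r$ with any $r$, and it suffices to approximate $u\in C_c^\infty(\Omega)$. Consider Landau's polynomials
\[
p_n(x)=c_n\int u(x')\Big(1-\frac{|x-x'|^2}{4d}\Big)^{\lfloor n/2\rfloor}dx',
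\]
where $c_n\le Cn^{d/2}$ makes the integral of the kernel over the ball of radius $2\sqrt d$ equal to $1$. On $Q$ they are convolutions of $u$ with an approximate identity, so $p_n\to u$ in $W_2^r$. The support of $u$ is at a positive distance from the boundary, so $\|\Gamma p_n\|\le Ce^{-cn}$, with constants depending on $u$. Theorem \ref{Solve} gives $q\in\PP_n$ with $\Pi_s\Gamma q=\Pi_s\Gamma p_n$, and by Eq.\eqref{Markov}
\[
\|q\|_{W_2^r}\le Cn^{2r}\exp(Cs^{1/d}-cn)\to0.
\]
So $p_n-q\in K_{n,s}$ converge to $u$.

(ii) Only (M2) for $r\ge2$ remains. Let $p=p_{n,s}\in K_{n,s}$ converge weakly to $u$ in $W_2^r$ along a subsequence. Then $\|p\|_g\le Cn^d$ by Eq.\eqref{Markov}, and eventually $s\le n^d$. Fix $\theta$ and take $l=\lceil m\log n\rceil$ with a constant $m\ge C_\theta$. For large $n$ we have $\Delta(n,l)\le2mn^{d-1}=o(s)$, so Theorem \ref{Lock} applies.

Combine it with Eq.\eqref{RemLoc} for the polynomial $Vp$, of degree at most $n+C$, and $\eps=1/n$. For $y$ outside a set of measure $\theta+1/n$ we get $|Vp|\le Cn^d2^{-al/8}$ on the complex ball of radius $(c/n)^A$ about $\gamma_g(y)$. By the Cauchy estimates, at these points
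\[
|\Gamma\partial^\alpha Vp|\le Cn^{d+Ar}\,2^{-al/8},\qquad|\alpha|\le r-2,
\]
which tends to $0$ if $m$ is large enough. Since $\theta$ is arbitrary, $\Gamma\partial^\alpha Vp\to0$ in measure. The trace operator is compact from $W_2^1$ to $L_2(\sigma)$, so $\Gamma\partial^\alpha Vu=0$ for $|\alpha|\le r-2$.

We also have $\Gamma u=0$ by Eq.\eqref{Trace}. Suppose that all derivatives of $u$ up to some order $j\le r-2$ have zero trace, and let $|\alpha|=j$. Then the tangential derivatives of $\partial^\alpha u$ vanish on the boundary. So does the transversal derivative $V\partial^\alpha u$, because it differs from $\partial^\alpha Vu$ by terms of order at most $j$. By induction all derivatives up to order $r-1$ have zero trace, that is, $u\in\Wo_2^r$.

(iii) Increasing $n$ only enlarges $K_{n,s}$. Replacing $n$ by $\max(n,\lceil s^{1/d}\rceil)$ we may thus assume that $cn^d\le s\le n^d$. Let $p=p_{n,s}$ converge weakly to $u$ in $W_2^1$ along a subsequence, so that again $\|p\|_g\le Cn^d$. Fix $\theta$. Theorem \ref{Lock} applies with $l=\lfloor\tau n\rfloor$ for a small enough constant $\tau>0$.

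Now use Eq.\eqref{RemLoc} for $Vp$ with $\eps=\min(\theta,a\tau/20)$. We obtain sets $E_{n,s}\subset\Sigma$ of measure at least $1-2\theta$ such that
\[
|Vp|\le Cn^de^{\eps n}\,2^{-a\tau n/8}\to0
\]
on the balls of fixed radius $(c\eps)^A$ about $\gamma_g(y)$, $y\in E_{n,s}$. The points $y$ that belong to infinitely many of these sets form a set of measure at least $1-2\theta$. For each of them $Vu=0$ on the part of the ball inside $\Omega$. Thus $u$ is constant along the trajectories of $V$ near $\gamma_g(y)$, and since $\Gamma u=0$ it vanishes near that point. It remains to let $\theta\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} B. Budiansky and P. C. Hu, The Lagrangian multiplier method of finding upper and lower limits to critical stresses of clamped plates, NACA Report 848, 1946.

\bibitem{JK} V. Jovanovic and S. Koshkin, The Ritz method with Lagrange multipliers, arXiv:1303.1241, 2013.

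\bibitem{Bab} I. Babu\v ska, The finite element method with Lagrangian multipliers, {\it Numer. Math.} 20 (1973), 179--192.

\bibitem{Bre} F. Brezzi, On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers, {\it RAIRO Anal. Num\'er.} 8 (1974), 129--151.

\bibitem{Pit} J. Pitk\"aranta, Local stability conditions for the Babu\v ska method of Lagrange multipliers, {\it Math. Comp.} 35 (1980), 1113--1129.

\bibitem{DK} W. Dahmen and A. Kunoth, Appending boundary conditions by Lagrange multipliers: analysis of the LBB condition, {\it Numer. Math.} 88 (2001), 9--42.

\bibitem{Bur} E. Burman, Projection stabilisation of Lagrange multipliers for the imposition of constraints on interfaces and boundaries, arXiv:1203.4116, 2012.

\bibitem{ZLZ} J. Zhang, T. Li and S. Zhang, A natural decomposition method for essential boundary conditions in noninterpolatory meshfree spaces, arXiv:2606.07281, 2026.

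\bibitem{BP} I. Babu\v ska and J. Pitk\"aranta, The plate paradox for hard and soft simple support, {\it SIAM J. Math. Anal.} 21 (1990), 551--576.

\bibitem{BT} S. Bartels and P. Tscherner, Necessary and sufficient conditions for avoiding Babu\v ska's paradox on simplicial meshes, arXiv:2401.05897, 2024.

\bibitem{Mos} U. Mosco, Convergence of convex sets and of solutions of variational inequalities, {\it Adv. Math.} 3 (1969), 510--585.

\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, {\it Bull. Amer. Math. Soc.} 27 (1992), 217--238.

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, {\it Math. USSR Izv.} 7 (1973), 345--356.

\bibitem{DF} K. Diederich and J. E. Forn\ae ss, A smooth curve in $\CC^2$ which is not a pluripolar set, {\it Duke Math. J.} 49 (1982), 931--936.

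\bibitem{CLP} D. Coman, N. Levenberg and E. A. Poletsky, Quasianalyticity and pluripolarity, {\it J. Amer. Math. Soc.} 18 (2005), 239--252.

\bibitem{Ero} O. Eroshkin, Pluripolarity of manifolds, arXiv:0712.0028, 2007.

\bibitem{Dem} J.-P. Demailly, Regularization of closed positive currents and intersection theory, {\it J. Algebraic Geom.} 1 (1992), 361--409.

\bibitem{His} T. Hisamoto, Metric entropy of K\"ahler potentials, arXiv:2609.29002, 2026.

\bibitem{RV} M. Rudelson and R. Vershynin, The Littlewood-Offord problem and invertibility of random matrices, {\it Adv. Math.} 218 (2008), 600--633.

\bibitem{DeK} J.-P. Demailly and J. Koll\'ar, Semi-continuity of complex singularity exponents and K\"ahler-Einstein metrics on Fano orbifolds, {\it Ann. Sci. \'Ecole Norm. Sup.} 34 (2001), 525--556.

\bibitem{McD} C. McDiarmid, On the method of bounded differences, in {\it Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

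\bibitem{AB} H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, {\it SIAM J. Matrix Anal. Appl.} 34 (2013), 1464--1499.

\end{thebibliography}

\end{document}
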